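\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title[How many eigenvalue blocks?]{How many eigenvalue blocks \\ does a test of model fit need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Eigenvalue block averaging computes the p-value of a moment structure test after replacing $d$ ordered eigenvalues by their means within $k$ blocks. We determine what this costs in asymptotic Type I error. At each level below $e^{-2}$, and at no other level, the excess rejection rate is uniformly comparable to the share of the eigenvalues' sum of squares that the averaging removes. From this we obtain the minimax excess, up to constant factors, when the blocks are selected from $L$ candidate partitions, for all $k\le d/2$ and all $L$. It vanishes if and only if $k/\log d\to\infty$. When $k$ is proportional to $\log d$ we find the exact limiting rejection rate for fixed blocks, for short candidate lists and for freely chosen blocks. Geometrically growing blocks are asymptotically optimal among fixed partitions, while blocks of equal size are never uniformly valid.
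\end{abstract}

\maketitle

\section{Introduction}

When a structural equation model with $d$ degrees of freedom is correct, the usual fit statistics satisfy
\begin{equation}\label{mixture}
T_n \xrightarrow[n\to\infty]{D} Q_\lambda=\sum_{j=1}^d\lambda_jZ_j^2,\qquad Z_1,\dots,Z_d\sim N(0,1)\text{ IID},
\end{equation}
with unknown weights $\lambda_1\ge\dots\ge\lambda_d$. \citet{GF16} proposed to cut the estimated weights into $k$ consecutive blocks, replace each weight by its block mean, and compute the p-value from the resulting distribution. One block gives the test of \citet{SB94}, and $d$ blocks give a consistent but more variable p-value. They also proposed a selector, which lets the data choose among $L$ candidate p-values.

Averaging is meant to buy stability at the price of some bias. We ask how large that price must be. \emph{How many blocks are needed to keep the Type I error near its nominal level for every $\lambda$, where should the cut-offs go, and how much can a selector help?}

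Let $\ell=\log(d/k)$. We show that at conventional levels the smallest attainable worst-case excess of the asymptotic rejection rate is of exact order
\begin{equation}\label{rate}
\rho(d,k,L)=\min\left\{1,\ \frac{\ell^2}{k^2}+\frac{\ell^2}{k(\ell+\log L)}\right\}.
\end{equation}
So the critical number of blocks is $\log d$. Above it, the best fixed partition has error of order $\ell/k$, and freely chosen blocks have error of order $(\ell/k)^2$. To reach the faster rate, a selector needs a list that is exponentially long in $k$. In the critical range we also compute the limiting rejection rates exactly. These results rest on a two-sided inequality for Gaussian quadratic forms that holds in every dimension.

Section \ref{sec:review} recalls the testing procedure and related work. Section \ref{sec:size} gives the inequality, and Section \ref{sec:minimax} the minimax results. Section \ref{sec:num} contains numerical illustrations, and the last section discusses consequences and limitations. The theorems are proved in the appendices.

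\section{Block averaging in moment structure models}\label{sec:review}

The weights in eq.~\eqref{mixture} are the non-zero eigenvalues of $U\Gamma$, where $\Gamma$ is the asymptotic covariance matrix of the sample moments and $U$ is determined by the model and the discrepancy function \citep{Box54,Sat89}. We assume only eq.~\eqref{mixture} and the existence of a consistent estimator $\hat\lambda$ with values in
\[
\Lambda_d=\{\lambda\in\mathbb R^d:\lambda_1\ge\dots\ge\lambda_d\ge0,\ \lambda\ne0\}.
\]

A \emph{partition} $\tau$ with $k$ blocks is a set of integer cut-offs $0=\tau_0<\dots<\tau_k=d$, the blocks being $(\tau_{i-1},\tau_i]$. Let $A_\tau$ be the orthogonal projection that replaces each coordinate by its block mean, and define $q_\alpha(\lambda)$ by $P(Q_\lambda>q_\alpha(\lambda))=\alpha$. The block-averaged test rejects when $T_n>q_\alpha(A_\tau\hat\lambda)$. Since $q_\alpha$ is continuous, its Type I error converges to
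\[
S(\lambda,\tau)=P\big(Q_\lambda>q_\alpha(A_\tau\lambda)\big).
\]

The function $S$ is continuous and scale invariant in $\lambda$, and every positive $\lambda$ occurs, up to scale, in a covariance model. To see this, take the model that sets $d$ given covariances to zero. Let $X_i=\epsilon_i1\{i\in I\}$, with independent standard normal $\epsilon_i$ and an independent random set $I$. Let $I$ be the $j$th constrained pair with probability a small multiple of $\lambda_j$, and otherwise a singleton or empty, so that all $X_i$ have the same variance. The $d$ products $X_iX_{i'}$ are uncorrelated, with variances proportional to $\lambda$. Hence the weights of the normal-theory likelihood ratio statistic are proportional to $\lambda$.

Choices of blocks have so far been compared by simulation. \citet{FG18} considered equal blocks and blocks found by clustering, and \citet{FMG25} shrink the block means towards the overall mean. For a single block, it is well known that the error is related to the dispersion of the eigenvalues \citep{Box54,YB10}. We know of no earlier bound on the number of blocks required.

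The closest inequalities concern majorization. Recall that $\lambda$ majorizes $\mu$, written $\mu\prec\lambda$, if $\mu$ is the image of $\lambda$ under a doubly stochastic matrix, such as $A_\tau$. Following \citet{BDHP87}, \citet{Bak95} and \citet{RS15} proved that $\mu\prec\lambda$ implies $P(Q_\mu>x)\le P(Q_\lambda>x)$ for $x>2\sum_j\lambda_j$. This range misses the $5\%$ point of $\chi^2_d$ as soon as $d\ge8$. \citet{DP90} showed that the two distribution functions cross once when $\mu$ is constant, and studied the crossing point. For general $\mu$ they can cross several times \citep{Yu17}. These results concern the sign of the error, whereas we need its magnitude at a fixed level.

\section{The Type I error of a block-averaged test}\label{sec:size}

Averaging preserves the mean of $Q_\lambda$ and removes the fraction
\[
\delta(\lambda,\tau)=\frac{\|\lambda-A_\tau\lambda\|^2}{\|\lambda\|^2}=1-\frac{\|A_\tau\lambda\|^2}{\|\lambda\|^2}
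\]
of its variance. Our first result says that this number determines the excess rejection rate up to constants, whether or not $Q_\lambda$ is close to normal.

\begin{theorem}\label{thm:size}
For each $0<\alpha<e^{-2}\approx0.135$ there is a $c_\alpha>0$ such that, for all $d$ and all $\mu\prec\lambda$ in $\Lambda_d$,
\[
c_\alpha\left(1-\frac{\|\mu\|^2}{\|\lambda\|^2}\right)\le P\big(Q_\lambda>q_\alpha(\mu)\big)-\alpha\le37\left(1-\frac{\|\mu\|^2}{\|\lambda\|^2}\right).
\]
In particular, $c_\alpha\delta(\lambda,\tau)\le S(\lambda,\tau)-\alpha\le37\,\delta(\lambda,\tau)$. For $\alpha\ge e^{-2}$ no such $c_\alpha$ exists, even for $d=2$, and for $\alpha>e^{-2}$ the excess can be negative.
\end{theorem}
\begin{proof}
See Appendix \ref{app:size}.
\end{proof}

At the usual levels, every block-averaged test is therefore asymptotically liberal unless $\lambda$ is constant on its blocks. This includes the Satorra--Bentler test. Merging blocks, or shrinking the block means towards the overall mean, can only increase the rejection rate.

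The theorem also settles the case of equal blocks. If the first block has $b\ge2$ members, then $\lambda=(1,0,\dots,0)'$ has $\delta=1-1/b$. The worst-case excess is then at least $c_\alpha/2$, even with $d/2$ blocks.

\section{Fixed and selected cut-offs}\label{sec:minimax}

From now on we fix $\alpha<e^{-2}$. Suppose that a partition is chosen from a list $\cT$ by any rule, which may use the data and resampling. The test certainly rejects when $T_n>\max_{\tau\in\cT}q_\alpha(A_\tau\hat\lambda)$. Its limiting rejection rate is therefore at least $\min_{\tau\in\cT}S(\lambda,\tau)$, and the rule that reports the largest p-value attains this bound. The minimax excess over all lists and all selectors is thus
\[
\cE(d,k,L)=\min_{\cT}\ \sup_{\lambda\in\Lambda_d}\ \min_{\tau\in\cT}S(\lambda,\tau)-\alpha,
\]
where $\cT$ ranges over lists of at most $L$ partitions, each with at most $k$ blocks. Fixed cut-offs correspond to $L=1$ and free cut-offs to $L=\infty$.

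\begin{theorem}\label{thm:rate}
There are constants $c'_\alpha>0$ and $C<\infty$ such that, for all $1\le k\le d/2$ and $1\le L\le\infty$,
\[
c'_\alpha\,\rho(d,k,L)\le\cE(d,k,L)\le C\rho(d,k,L),
\]
with $\rho$ as in eq.~\eqref{rate}.
\end{theorem}
\begin{proof}
See Appendix \ref{app:rate}.
\end{proof}

When $k$ is of order $\log d$, this says only that the excess is of order one. The next theorem gives its value. We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $z_\alpha=\bar\Phi^{-1}(\alpha)$.

\begin{theorem}\label{thm:limit}
Let $d\to\infty$ and $(\log d)/(4k)\to t\in(0,\infty)$. Then
\[
\alpha+\cE(d,k,L)\longrightarrow\bar\Phi\big(z_\alpha\sqrt{1-\delta_*}\big),
\]
where
\begin{enumerate}
\item[(i)] $\delta_*=\tanh t$ if $L=1$;
\item[(ii)] $\delta_*=\coth(2t)-1/(2t)$ if $L\to\infty$ and $\log L/\log d\to0$;
\item[(iii)] $\delta_*=1-(\tanh t)/t$ if $\log L/\log d\to\infty$, including $L=\infty$.
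\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:limit}.
\end{proof}

\begin{corollary}
Let $d\to\infty$, with $k\le d/2$ and $L$ depending arbitrarily on $d$. Then $\cE(d,k,L)\to0$ if and only if $k/\log d\to\infty$. If $k/\log d\to0$, the worst-case rejection rate is at least $1/2-o(1)$.
\end{corollary}
\begin{proof}
We have $\min(1,\ell/k)^2\le\rho\le2\ell/k$. Since $\ell\ge\log2$, the ratio $\ell/k$ tends to zero exactly when $k/\log d\to\infty$. For the second claim, note that $\cE$ is non-increasing in $k$ and $L$, and let $t\to\infty$ in Theorem \ref{thm:limit}(iii).
\end{proof}

The procedures that attain the limits in Theorem \ref{thm:limit} all leave a few leading eigenvalues unaveraged. In (i) the remaining cut-offs form a geometric sequence. In (ii) the list consists of shifts of this sequence on the logarithmic scale. In (iii) it contains partitions that group eigenvalues of similar logarithm. The proofs show that in both theorems it suffices to select the $\tau\in\cT$ that minimizes $\|\hat\lambda-A_\tau\hat\lambda\|$. This needs no resampling, and for $L=\infty$ it is the classical grouping problem of \citet{Fis58}.

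Several ideas in the proofs come from approximation theory. Geometric partitions for monotone functions were used by \citet{Bir87}, with $L^1$ loss. Approximation from a list of $L$ subspaces is the subject of the nonlinear widths of \citet{Tem98}. Rounding to a randomly shifted geometric grid is a standard device in the design of algorithms.

\section{Numerical illustrations}\label{sec:num}

Table \ref{tab} evaluates Theorem \ref{thm:limit} at the $5\%$ level. A short list recovers only part of the gap between fixed and free cut-offs. The entries are limits on a logarithmic scale, and should not be read as approximations for moderate $d$.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrr}
$k/\log d$ & $1/4$ & $1/2$ & $1$ & $2$\\ \hline
Fixed cut-offs & 0.211 & 0.114 & 0.076 & 0.062\\
Short list & 0.132 & 0.086 & 0.066 & 0.058\\
Free cut-offs & 0.076 & 0.057 & 0.052 & 0.050\\ \hline
\end{tabular}
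\caption{Limiting minimax Type I error rates for $\alpha=0.05$.}
\label{tab}
\end{table}

Placement matters in small models too. Table 1 of \citet{GF16} lists the $35$ eigenvalues of the political democracy model under their most non-normal distribution. For these, $\delta=0.151$ with one block and $\delta=0.070$ with the split-half partition. Moving the single cut from position $18$ to position $13$ gives $\delta=0.033$. For a less favourable spectrum of the same length, take $\lambda=(1,1,0,\dots,0)'$. The split-half test then refers $\chi_2^2$ to $\chi^2_{18}/9$, and its rejection rate at the $5\%$ level is $\exp(-28.87/18)=0.20$.

\section{Discussion}

Uniform control of the Type I error requires rather few blocks, provided that they are well placed. Any number growing faster than $\log d$ suffices if the blocks grow geometrically, while blocks of a common size $b\ge2$ never suffice. Selecting among a handful of partitions can improve the constant but not the rate. Least-squares grouping attains the optimal rate, and by Theorem \ref{thm:size} it is also within a constant factor of the best $k$-block partition for each individual $\lambda$.

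Our results describe the bias of block averaging, since $n$ tends to infinity before $d$ varies. In finite samples the estimated eigenvalues tend to be too dispersed, and averaging can offset this. The theorems therefore do not contradict simulations in which two or four equal blocks do well. They show that such behaviour cannot persist for all spectra as the sample grows.

The lower bounds apply to the bootstrap selector of \citet{GF16} whenever all its candidates have at most $k$ blocks. We do not claim that this selector attains the upper bounds. We have also not made $c_\alpha$ explicit, nor found the exact limit in Theorem \ref{thm:limit} when $L$ is a fixed power of $d$.

\appendix

\section{Proof of Theorem \ref{thm:size}}\label{app:size}

Let $G_j=Z_j^2/2$, let $\xi_1,\xi_2$ be standard exponential and $N$ standard normal, all independent. Write $f_X$ for the density of $X$. For positive weights $\nu$, not necessarily ordered, with $\nu_1=a$ and $\nu_2=b$, put
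\[
Q=\sum_j\nu_jG_j,\qquad R=Q+a\xi_1+b\xi_2.
\]
We start from the standard identity \citep[see][Lemma 2]{Yu17}
\begin{equation}\label{deriv}
(\partial_a-\partial_b)P(Q>x)=-\tfrac12(a-b)f_R'(x),
\end{equation}
which is verified by Laplace transforms. It remains valid when the same independent variable is added to $Q$ and $R$. We also use three published results.

\begin{enumerate}
\item[(A)] If $Y$ is a convex function of a Gaussian vector, then $y\mapsto\Phi^{-1}(P(Y\le y))$ is concave \citep{Ehr83}.
\item[(B)] If $g$ is the density of a finite sum of independent gamma variables and a non-degenerate normal variable, then $g^{(j)}$ changes sign exactly $j$ times \citep[Corollary 1.2]{Kwa20}.
\item[(C)] If a bounded function on $(0,\infty)$ is successively $\le0$, $\ge0$ and $\le0$, then its Laplace transform cannot be successively positive, negative and positive \citep[Chapter 5, Theorem 3.1]{Kar68}.
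\end{enumerate}
By (B) with $j=3$, the function $g''$ successively rises, falls, rises and falls, and it vanishes at $\pm\infty$. Hence $g'$ has a single zero $m$, with $g''(m)<0$, and the sets $\{g''\le-c\}$ and $\{g'\le-c\}$ are intervals for every $c>0$.

\begin{lemma}\label{lem:sign}
If $a>b$ and $P(Q>x)<e^{-2}$, then $f_R'(x)\le0$.
\end{lemma}
\begin{proof}
Since $f_R'$ is bounded and continuous, we may add $\sigma N$ to $Q$ and $R$ and afterwards let $\sigma\downarrow0$. So let $Q=aG_1+bG_2+Y$, where $Y=\sum_{j\ge3}\nu_jG_j+\sigma N$. Let $g=f_R$ have mode $m$. Steps 1 and 2 show that $\Pi=P(Q>m)$ is at least $e^{-2}$ when $Y=\sigma N$. Step 3 reduces the general case to this one.

\emph{Step 1: $Y=\sigma N$ and $a=b$.} Scale so that $a=b=1$. Then $f_Q=g+2g'+g''$. As $\sigma\downarrow0$, $g$ tends uniformly to the Gamma$(3)$ density, so $m\to2$ and $\Pi\to e^{-2}$. With $v=\sigma^2/2$, the heat equation gives $dm/dv=-g'''/g''$ and
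\[
\frac{d\Pi}{dv}=-f_Q'+f_Q\frac{g'''}{g''}=\frac{2(g'')^2-gg'''}{-g''},
\]
all evaluated at $m$. The numerator equals $g(m)^2M''(m)/2$, where $M=2g/(g+g')$. Since $g+g'$ is the Gamma$(2)$ density convolved with the law of $\sigma N$, the number $M(x)$ is the mean of the density
\[
p(y)\propto y\exp\{-y-(y-x)^2/(2\sigma^2)\},\qquad y>0.
\]
This is an exponential family in $x/\sigma^2$, so $\sigma^4M''$ is its third central moment.

Put $D(u)=p(M+u)-p(M-u)$. On $[0,M)$, the function $\log\{p(M+u)/p(M-u)\}$ is convex and vanishes at $0$. Hence $D\le0$ before some $u_0\ge0$ and $D\ge0$ after it. As $\int_0^\infty uD=0$, the third central moment equals $\int_0^\infty u(u^2-u_0^2)D\ge0$. Thus $\Pi$ is non-decreasing in $\sigma$, and $\Pi\ge e^{-2}$.

\emph{Step 2: $Y=\sigma N$ and $a>b$.} Define $\psi(s)=-Eg''(m-s\xi_1)$ for $s\ge0$. Then $\psi(0)>0$, and integration by parts gives $\psi(s)=s^{-1}Eg'(m-s\xi_1)>0$ for $s>0$. Applying (C) to $y\mapsto-g''(m-y)-c$, for each $c>0$, shows that $\psi$ is quasi-concave.

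Both gamma components of $R$ have shape $3/2$. Laplace transforms therefore give $\partial_ag(x)=-\frac32Eg'(x-a\xi_1)$, likewise for $b$, and
\begin{equation}\label{stein}
xg(x)=\tfrac32a\,Eg(x-a\xi_1)+\tfrac32b\,Eg(x-b\xi_1)-\sigma^2g'(x).
\end{equation}
The first identity yields $\partial_am=\frac32\psi(a)/\psi(0)$. As the right side of eq.~\eqref{deriv} vanishes at $m$,
\[
(\partial_a-\partial_b)\Pi=\tfrac32f_Q(m)\,\frac{\psi(b)-\psi(a)}{\psi(0)}.
\]
Suppose that $\psi(a)>\psi(b)$. Quasi-concavity makes $\psi$ non-decreasing on $[0,b]$, so $\psi(b)\ge\psi(0)$ and $g'''(m)=\psi'(0)\ge0$. Differentiating eq.~\eqref{stein} twice at $m$ gives
\[
m\psi(0)=\tfrac32a\psi(a)+\tfrac32b\psi(b)+\sigma^2g'''(m)>\tfrac32(a+b)\psi(0).
\]
But eq.~\eqref{stein} itself gives $m\le\frac32(a+b)$, because $g$ is maximal at $m$. Hence $\psi(a)\le\psi(b)$. For fixed $a+b$, it follows that $\Pi$ is smallest at $a=b$, and Step 1 applies.

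\emph{Step 3: general $Y$.} Let $f_0$ and $g_0$ be the densities of $Q-Y$ and $R-Y$. Scale so that $1/b-1/a=2$, and put $\beta=(1/a+1/b)/2>1$. Inverting Laplace transforms gives, in terms of modified Bessel functions,
\[
f_0(u)=(ab)^{-1/2}e^{-\beta u}I_0(u),\qquad g_0(u)=(ab)^{-3/2}e^{-\beta u}uI_1(u).
\]
With $W=uI_1/I_0$, the ratio $w=g_0''/f_0$ satisfies
\[
ab\,w(u)=1-2\beta u+(1+\beta^2)W(u),\qquad uW'=u^2-W^2.
\]
At a critical point of $w$ we have $W'=\gamma$, where $\gamma=2\beta/(1+\beta^2)<1$. There $W^2=u^2-\gamma u$, so $W<u-\gamma/2$ and $uW''=2u-\gamma-2\gamma W>0$. Every critical point is thus a strict minimum. Moreover $w(0)>0$, $w(\infty)=\infty$ and $\int wf_0=0$. So $w$ decreases strictly to a minimum $w_*<0$ and then increases strictly.

Put $H(u)=P(Y>x-u)$. Since $g_0'(0)=0$,
\[
P(Q>x)=\int_0^\infty Hf_0,\qquad-g'(x)=\int_0^\infty Hwf_0.
\]
Assume that $\int Hwf_0<0$. We must show that $\int Hf_0\ge e^{-2}$.

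By (A), $H=\Phi\circ h$ with $h$ smooth and convex, and $h'>0$. For $c\in[w_*,0]$, let $h_c$ be the line that meets $h$ at the endpoints of the interval $\{w\le c\}$. For $c=w_*$ this is the tangent. Set $H_c=\Phi\circ h_c$. Convexity gives
\begin{equation}\label{cross}
(H-H_c)(w-c)\ge0.
\end{equation}
The function $J(c)=\int H_cwf_0$ is continuous, and $J(0)<0$ by eq.~\eqref{cross}. Each $H_c$ is the function $H$ of some normal $Y$. By Step 2, $J(c)\le0$ therefore implies $\int H_cf_0\ge e^{-2}$.

If $J(w_*)\le0$ we are done, because $H\ge H_{w_*}$. Otherwise $J(c)=0$ for some $c<0$. Integrating eq.~\eqref{cross} then gives $|c|\int(H-H_c)f_0\ge-\int Hwf_0>0$, and we are done again.
\end{proof}

The next lemma makes this quantitative. Since $\operatorname{Var}Q=\|\nu\|^2/2$, Cantelli's inequality gives
\begin{equation}\label{cantelli}
P(Q>EQ-\|\nu\|/3)\ge2/11>e^{-2}.
\end{equation}

\begin{lemma}\label{lem:quant}
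Let $\|\nu\|=1$ and $a>b$.
\begin{enumerate}
\item[(a)] For $y>-1/2$ and $j\ge0$, $|f_R^{(j)}(EQ+y)|\le j!\,(1/4+y/2)^{-j-1}$.
\item[(b)] For $0<\alpha_1<\alpha_2<e^{-2}$ there is a $c>0$, depending only on $\alpha_1$ and $\alpha_2$, such that $-f_R'(x)\ge c$ whenever $\alpha_1\le P(Q>x)\le\alpha_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The moment generating function of $R$ is
\[
(1-as)^{-1}(1-bs)^{-1}\prod_i(1-\nu_is)^{-1/2}.
\]
Since $x=EQ+y>0$, the inversion integral can be moved from the imaginary axis to the rays $s=re^{\pm i\pi/3}$. There $|1-as|$ and $|1-bs|$ are at least $\sqrt3/2$, and
\[
\Big|e^{-sx}\prod_i(1-\nu_is)^{-1/2}\Big|=e^{-ry/2}\prod_i\big[(1-\nu_ir+\nu_i^2r^2)e^{\nu_ir}\big]^{-1/4}.
\]
Now $(1-u+u^2)e^u=\sum_{n\ge0}(n-1)^2u^n/n!\ge\cosh u$ for $u\ge0$. Also $\prod_i\cosh(\nu_ir)\ge\cosh r\ge e^r/2$, because $\log\cosh\sqrt u$ is concave and vanishes at $0$. Hence
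\[
|f_R^{(j)}(x)|\le\frac{4\cdot2^{1/4}}{3\pi}\int_0^\infty r^je^{-r(1/4+y/2)}\,dr,
\]
which proves (a).

(b) Suppose not. By Lemma \ref{lem:sign} there are then $Q_i$, $R_i$ and $x_i=EQ_i+y_i$ with $P(Q_i>x_i)\in[\alpha_1,\alpha_2]$ and $f_{R_i}'(x_i)\to0$. By eq.~\eqref{cantelli} and Chebyshev's inequality, we may assume that $y_i\to y\in[-1/3,\infty)$. By (a), we may assume that $f_{R_i}(EQ_i+\cdot)$ converges with all its derivatives, locally uniformly on $(-1/2,\infty)$, to an analytic function $F$. It satisfies $F(\infty)=0$ and $F'(y)=0$.

Part (a) also bounds $f_Q=f_R+(a+b)f_R'+abf_R''$ near $x_i$, uniformly in $i$. Hence $P(Q_i>x_i-\eta)<e^{-2}$ for some fixed $\eta\in(0,1/6)$, and Lemma \ref{lem:sign} gives $-F'\ge0$ on $(y-\eta,\infty)$. By (B) and passage to the limit, $-F'$ is quasi-concave there. Since it vanishes at $y$, it vanishes on one side of $y$. Analyticity gives $F\equiv0$. This is impossible, because $R_i-EQ_i$ is bounded in $L^2$ and $P(R_i>x_i)\ge\alpha_1$.
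\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
By continuity we may assume that all weights are positive. Up to permutations, $\lambda$ is reached from $\mu$ by finitely many moves $(a,b)\mapsto(a+\varepsilon,b-\varepsilon)$ with $a\ge b$ \citep[Lemma 2.B.1]{MOA11}. Perform these moves continuously, and parametrize the path $\nu$ by $v=\|\nu\|^2$. Let $x=q_\alpha(\mu)/2$ and $p(v)=P(Q>x)$. By eq.~\eqref{deriv}, $p'(v)=-f_R'(x)/4$ except at finitely many points. Write $\delta=1-\|\mu\|^2/\|\lambda\|^2$.

The mean $EQ$ is constant along the path, so eq.~\eqref{cantelli} gives $x\ge EQ-\|\mu\|/3\ge EQ-\|\nu\|/3$. By Lemma \ref{lem:quant}(a) and scaling, $p'(v)\le36/v$. The excess is therefore at most $\min\{1,-36\log(1-\delta)\}\le37\delta$.

Fix $\alpha_2\in(\alpha,e^{-2})$. By Lemma \ref{lem:quant}(b), $p'(v)\ge c/v$ whenever $p(v)\in[\alpha/2,\alpha_2]$. Since $p$ starts at $\alpha$, the excess is at least $\min\{\alpha_2-\alpha,-c\log(1-\delta)\}\ge\min(\alpha_2-\alpha,c)\,\delta$.

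For sharpness, take $\lambda=(1+\varepsilon,1-\varepsilon)'$ and $\mu=(1,1)'$, so that $\delta=\varepsilon^2/(1+\varepsilon^2)$. With $u=-\log\alpha$ and a uniform angle $\Theta$, polar coordinates give
\[
P(Q_\lambda>q_\alpha(\mu))=E\exp\Big(-\frac u{1+\varepsilon\cos\Theta}\Big)=\alpha+\tfrac14\alpha u(u-2)\varepsilon^2+O(\varepsilon^4).
\]
The coefficient of $\varepsilon^2$ is zero at $\alpha=e^{-2}$ and negative above it.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

By Theorem \ref{thm:size}, we may replace $S-\alpha$ by $\delta$ in the definition of $\cE$. Below, $c$ and $C$ denote positive absolute constants.

Let $\one_m$ consist of $m$ ones followed by zeros. Every $\lambda\in\Lambda_d$ equals $\sum_m\gamma_m\one_m$, where $\gamma_m=\lambda_m-\lambda_{m+1}\ge0$ and $\lambda_{d+1}=0$. Hence
\begin{equation}\label{kernel}
\|\lambda\|^2=\sum_{m,m'}\gamma_m\gamma_{m'}\min(m,m'),\qquad\|\lambda-A_\tau\lambda\|^2=\sum_{m,m'}\gamma_m\gamma_{m'}K_\tau(m,m').
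\end{equation}
Here $K_\tau$ is symmetric, and for $m\le m'$ it equals $(m-a)(b-m')/(b-a)$ if $a\le m\le m'\le b$ for consecutive cut-offs $a<b$, and zero otherwise. Put $\kappa_\tau(m)=K_\tau(m,m)/m=\delta(\one_m,\tau)$. For $m\le m'$ we have $0\le K_\tau(m,m')\le m\kappa_\tau(m)$. Therefore, for any fixed or random partition,
\begin{equation}\label{steps}
E\,\delta(\lambda,\tau)\le\max_mE\,\kappa_\tau(m).
\end{equation}

\subsection*{Upper bound}
We may assume $k\ge12\ell$, since otherwise $\rho\ge c$. Let $s=\lfloor k/2\rfloor$ and $\ell'=\log(d/s)\le3\ell$. All our partitions have the cut-offs $1,\dots,s$. Put $r=\lfloor\min(k/4,\log_4L)\rfloor$.

Suppose first that $r<\ell$. Then $\log L\le C\ell$, and it suffices to attain $C\ell/k$. Use the further cut-offs $\lfloor se^{ih}\rfloor$, $1\le i\le k-s$, with $h=\ell'/(k-s)\le6\ell/k$. For $m$ strictly between consecutive cut-offs $a<b$, we have $\kappa_\tau(m)\le(b-m)/m\le e^h-1$. Now apply eq.~\eqref{steps}.

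Suppose next that $r\ge\ell$. Put $h=\ell'/r\le3$ and $t_i=se^{ih}$ for $0\le i\le r$. Given positive integers $n_1,\dots,n_r$ with sum at most $2r$, divide $[t_{i-1},t_i]$ into $k_i=n_i\lfloor k/(4r)\rfloor$ equal parts. Take the integer parts of all division points as cut-offs. This gives a list of at most $\binom{2r}r\le L$ partitions, each with at most $k$ blocks.

A block with $n\ge2$ members comes from a part of length at least $n/2$. Its sum of squared deviations is at most $n/4$ times its squared range. Since $t_i-t_{i-1}\le7ht_{i-1}$,
\[
\|\lambda-A_\tau\lambda\|^2\le4h\sum_{i=1}^r\frac{w_i^2}{k_i},\qquad w_i=\sqrt{t_{i-1}}\sum_{t_{i-1}<m\le t_i}\gamma_m.
\]
Let $W=\sum_iw_i$, which we may assume positive. Summation by parts and the Cauchy--Schwarz inequality give
\[
W\le\sum_{m>s}\sqrt m\,\gamma_m=\sqrt s\,\lambda_{s+1}+\sum_{m>s}(\sqrt m-\sqrt{m-1})\lambda_m\le(1+\sqrt{\ell'})\|\lambda\|.
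\]
Choose $n_i=1+\lfloor rw_i/W\rfloor$. Then $k_i\ge kw_i/(8W)$, and so
\[
\delta(\lambda,\tau)\le\frac{32hW^2}{k\|\lambda\|^2}\le\frac{C\ell^2}{kr}\le C\rho(d,k,L).
\]

\subsection*{Lower bound}
Let $\theta=\min(1,\ell/k)$ and $\varepsilon=\theta/128$. Give $m\in\{1,\dots,d\}$ the weight $1/(m+k)$. The total weight $B$ is at most $\log(1+d/k)\le2\ell$. Given a partition with at most $k$ blocks, let $D_m$ be the distance from $m$ to the nearest cut-off. Call $m$ \emph{deep} if $D_m\ge\varepsilon(m+k)$.

We claim that the deep points weigh at least $\ell/8$. The points that are not cut-offs weigh at least $\sum_{m=k+1}^d1/(m+k)\ge\ell/4$, so in particular $B\ge\ell/4$. If $a$ is a cut-off and $0<|m-a|<\varepsilon(m+k)$, then $m+k$ is within a factor $2$ of $a+k$. There are at most $4\varepsilon(a+k)$ such $m$, and together they weigh at most $8\varepsilon$. Summing over at most $k+1$ cut-offs removes at most $16\varepsilon k\le\ell/8$, which proves the claim.

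First take $\lambda_j=(j+k)^{-1/2}$, so that $\|\lambda\|^2=B$. For $m<d$, the $\gamma_m$ decrease and are at least $(m+k)^{-3/2}/4$. There are at least $D_m/2$ integers $m'\in[m-D_m/2,m]$, and each has $K_\tau(m',m)\ge D_m/4$. By eq.~\eqref{kernel}, every partition with at most $k$ blocks satisfies
\begin{equation}\label{low1}
\delta(\lambda,\tau)\ge\frac1{8B}\sum_{m\text{ deep}}\gamma_m^2D_m^2\ge c\theta^2.
\end{equation}

Next let $L<\infty$ and fix a list $\cT$. Draw $r=\lceil512\log(4L)\rceil$ independent points $m_i$, with probabilities proportional to the weights, and put
\begin{equation}\label{random}
\lambda=\sum_{i=1}^rm_i^{-1/2}\one_{m_i}.
\end{equation}
Since $K_\tau\ge0$, eq.~\eqref{kernel} gives
\begin{equation}\label{random2}
\|\lambda-A_\tau\lambda\|^2\ge\sum_i\kappa_\tau(m_i),\qquad\|\lambda\|^2=r+\sum_{i\ne j}\sqrt{\frac{\min(m_i,m_j)}{\max(m_i,m_j)}}.
\end{equation}
For a given $\tau$, each $m_i$ is deep with probability at least $1/16$, and then $\kappa_\tau(m_i)\ge\varepsilon/2$. By Hoeffding's inequality, with probability at least $1-Le^{-r/512}\ge3/4$, every $\tau\in\cT$ has at least $r/32$ deep draws.

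Each square root in eq.~\eqref{random2} has mean at most $4/B\le16/\ell$, because $\sum_{m\le m'}(mm')^{-1/2}\le2$. Thus $\|\lambda\|^2\le2(r+16r^2/\ell)$ with probability at least $1/2$. Some realization satisfies both conditions, and for it
\begin{equation}\label{low2}
\min_{\tau\in\cT}\delta(\lambda,\tau)\ge\frac{c\,\theta\ell}{\ell+\log L}.
\end{equation}
The larger of the bounds \eqref{low1} and \eqref{low2} is at least $c\rho(d,k,L)$. \qed

\section{Proof of Theorem \ref{thm:limit}}\label{app:limit}

Let $s=\lfloor\sqrt k\rfloor$, so that $s\to\infty$ and $s=o(k)$. If $b=ae^h$ and $x=ae^{vh}$ with $0\le v\le1$, then
\[
\frac{(x-a)(b-x)}{x(b-a)}=\omega_h(v),\qquad\text{where }\ \omega_h(v)=\frac{e^h+1-e^{vh}-e^{(1-v)h}}{e^h-1}.
\]
Direct calculation gives
\begin{equation}\label{omega}
\max_v\omega_h(v)=\omega_h(\tfrac12)=\tanh\frac h4,\qquad\int_0^1\omega_h=\coth\frac h2-\frac2h.
\end{equation}
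The expression $(x-a)(b-x)/(b-a)$ is $1$-Lipschitz in each argument. For $x\ge s$, rounding to integers therefore changes the ratio above by $O(1/s)$.

\subsection*{Lower bounds}
Suppose that $\lambda_1/\|\lambda\|\to0$. By Lindeberg's theorem, $(Q_\lambda-EQ_\lambda)/(\sqrt2\|\lambda\|)$ is asymptotically standard normal. Along any subsequence on which $\delta(\lambda,\tau)\to\delta$, the same standardization of $Q_{A_\tau\lambda}$ tends to $N(0,1-\delta)$. Hence, uniformly in $\tau$,
\[
S(\lambda,\tau)=\bar\Phi\big(z_\alpha\sqrt{1-\delta(\lambda,\tau)}\big)+o(1).
\]
It thus suffices to find such a $\lambda$ with $\min_{\tau\in\cT}\delta(\lambda,\tau)\ge\delta_*-o(1)$. We may add cut-offs, since this only decreases $\delta$.

(i) Add the cut-off $s$. At most $k$ blocks lie in $[s,d]$, so one of them, $(a,b]$, has $\log(b/a)\ge\log(d/s)/k\to4t$. Take $\lambda=\one_m$ with $m=\lfloor\sqrt{ab}\rfloor\ge s$, and use eq.~\eqref{omega}.

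(ii) Add $s$ to each partition, and choose $r$ with $\log L=o(r)$ and $r=o(\log d)$. Use eq.~\eqref{random} with $m_i=\lfloor X_i\rfloor$, where the $\log X_i$ are independent and uniform on $[\log s,\log d]$. The first $s$ coordinates of $\lambda$ are equal, so $\lambda_1/\|\lambda\|\to0$. If the blocks in $[s,d]$ have logarithmic lengths $h_j$, then eq.~\eqref{omega} gives
\[
E\kappa_\tau(m_i)=\frac{\sum_j\{h_j\coth(h_j/2)-2\}}{\log(d/s)}+O(1/s)\ge\delta_*-o(1).
\]
The last step is Jensen's inequality: the summand is convex and vanishes at $0$, and there are at most $k$ terms. By Hoeffding's inequality, with probability tending to one, $\sum_i\kappa_\tau(m_i)\ge r(\delta_*-o(1))$ for all $\tau\in\cT$. The sum over $i\ne j$ in eq.~\eqref{random2} has mean $O(r^2/\log d)=o(r)$. So some realization has the required property.

(iii) Take $\lambda_j=j^{-1/2}$, so that $\|\lambda\|^2\ge\log d$, and add the cut-off $1$. A block $(a,b]$ with $a\ge1$ contributes at most
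\[
\frac{4(\sqrt b-\sqrt a)^2}{b-a}=4\tanh\Big(\frac14\log\frac ba\Big)
\]
to $\|A_\tau\lambda\|^2$. By concavity, $\|A_\tau\lambda\|^2\le1+4k\tanh\{(\log d)/(4k)\}$, as required.

\subsection*{Construction of the lists}
We construct lists whose members all have the cut-offs $1,\dots,s$, and which satisfy
\begin{equation}\label{lists}
\sup_{\lambda\in\Lambda_d}\min_{\tau\in\cT}\delta(\lambda,\tau)\le\delta_*+o(1).
\end{equation}
Let $\tau(h,u)$ have the cut-offs $0,1,\dots,s$ and $d$, together with the integer parts of all points $e^{(i+u)h}\in(s,d)$, $i\in\mathbb Z$. It has at most $s+2+(\log d)/h$ blocks. Moreover $\kappa_{\tau(h,u)}(m)\le\omega_h(v)+O(1/s)$, where $v$ is the fractional part of $(\log m)/h-u$.

For (i) and (ii), take $h=(\log d)/(k-s-2)\to4t$ and $u\in\{0,1/L,\dots,1-1/L\}$. Apply eq.~\eqref{steps} with $u$ uniformly distributed. For $L=1$ the bound is the maximum in eq.~\eqref{omega}, up to $o(1)$. For $L\to\infty$ it is a Riemann sum, which converges to the integral in eq.~\eqref{omega} uniformly in $m$.

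For (iii), let $\tau^0=\tau(h_0,0)$, where $h_0\to0$ so slowly that $\tau^0$ has at most $\log_2L$ blocks. Let $\cT$ consist of its coarsenings that keep $1,\dots,s$ and have at most $k$ blocks. For these, $A_\tau=A_\tau A_{\tau^0}$. Also $\delta(\lambda,\tau^0)\to0$ uniformly in $\lambda$, by eq.~\eqref{steps}. We may therefore assume that $\lambda=A_{\tau^0}\lambda$ and $\|\lambda\|=1$.

Put $\eta=1/(\sqrt d\log d)$ and $h=\log(1/\eta)/(k-s-3)\to2t$. Set $\zeta_j=0$ if $\lambda_j<\eta$. These coordinates contribute $o(1)$ to $\|\lambda\|^2$. Otherwise obtain $\zeta_j$ by rounding $\lambda_j$ down to the grid $\{e^{(i+u)h}:i\in\mathbb Z\}$, with $u$ uniform on $[0,1]$. Then $\zeta_j/\lambda_j$ has the law of $e^{-uh}$. The vector $\zeta$ takes at most $k-s$ values, so it is constant on the blocks of some $\tau\in\cT$. Hence $\|A_\tau\lambda\|^2\ge2y\,\lambda'\zeta-y^2\|\zeta\|^2$ for every real $y$. Taking expectations and then optimizing over $y$,
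\[
\max_{\tau\in\cT}\|A_\tau\lambda\|^2\ge(1-o(1))\frac{(Ee^{-uh})^2}{Ee^{-2uh}}=(1-o(1))\frac{\tanh(h/2)}{h/2}.
\]
This proves eq.~\eqref{lists}.

\subsection*{Upper bounds}
It remains to show that dominant eigenvalues, for which the normal approximation fails, cannot make matters worse.

\begin{lemma}\label{lem:head}
Let $Y=Q_\nu-EQ_\nu$ for some $\nu\in\Lambda_J$, independent of $N$, and let $0<\sigma_0\le\sigma$. If $P(Y+\sigma_0N>x)=\bar\Phi(z)<e^{-2}$, then $P(Y+\sigma N>x)\le\bar\Phi(z\sigma_0/\sigma)$.
\end{lemma}
\begin{proof}
Scale so that $\sigma_0=1$. We first show that $x\ge z$. Append to $\nu$ a further $M$ weights equal to $(2M)^{-1/2}$. By Theorem \ref{thm:size}, the upper $\bar\Phi(z)$-quantile does not increase if $\nu$, padded with zeros, is replaced by $M$ equal weights with the same sum. As $M\to\infty$, the two centred forms converge in law to $Y+N$ and to $N$. Hence $x\ge z$.

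For $u>0$, put $D(u)=P(Y<x-u)-P(Y>x+u)-1\{u<z\}$. Then $\int_0^\infty D=x-z\ge0$, and
\[
\bar\Phi(z/\sigma)-P(Y+\sigma N>x)=\frac1{\sigma\sqrt{2\pi}}\int_0^\infty D(u)e^{-u^2/(2\sigma^2)}\,du.
\]
By assumption this vanishes for $\sigma=1$. With $h(y)=\Phi^{-1}(P(Y\le y))$, the difference of the first two terms of $D$ has the sign of $h(x-u)+h(x+u)$. By (A) this sum is non-increasing in $u$, and it is eventually negative. So for some $z'\ge z$, we have $D\ge0$ on $(z,z')$ and $D\le0$ outside $[z,z']$.

Let $a+by$ be the line that meets the concave function $y^{1/\sigma^2}$ at $y=e^{-z^2/2}$ and $y=e^{-z'^2/2}$, or the tangent if $z=z'$. Then $a\ge0$, and
\[
D(u)\big\{e^{-u^2/(2\sigma^2)}-a-be^{-u^2/2}\big\}\ge0.
\]
Integration gives $\int_0^\infty D(u)e^{-u^2/(2\sigma^2)}\,du\ge a(x-z)\ge0$.
\end{proof}

Take any sequence of unit vectors $\lambda\in\Lambda_d$. Let $\tau$ minimize $\delta(\lambda,\cdot)$ over the list constructed above, and put $\mu=A_\tau\lambda$. With $J=\lfloor\sqrt s\rfloor$, define
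\[
Y=\sum_{j\le J}\lambda_j(Z_j^2-1),\qquad\sigma^2=2\sum_{j>J}\lambda_j^2,\qquad\sigma_0^2=2\sum_{j>J}\mu_j^2.
\]
The vector with coordinates $\min(\lambda_j,\lambda_s)$ has the same residual as $\lambda$ under every partition in the list. Its squared norm is at most $\sigma^2/2+J/s$. Applying eq.~\eqref{lists} to this vector gives
\[
\sigma^2-\sigma_0^2=2\delta(\lambda,\tau)\le\delta_*\sigma^2+o(1).
\]
Pass to a subsequence on which $\sigma$ converges. If the limit is zero, then $\delta(\lambda,\tau)\to0$, and $S(\lambda,\tau)\to\alpha$ by Theorem \ref{thm:size}.

Otherwise $\liminf\sigma_0/\sigma\ge\sqrt{1-\delta_*}>0$. For $j>J$, both $\lambda_j$ and $\mu_j$ are at most $J^{-1/2}$. By the Berry--Esseen theorem, the centred versions of $Q_\lambda$ and $Q_\mu$ are therefore within $o(1)$, in Kolmogorov distance, of $Y+\sigma N$ and $Y+\sigma_0N$. Applying Lemma \ref{lem:head} with $x=q_\alpha(\mu)-EQ_\mu$ and $z=z_\alpha+o(1)$ gives
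\[
\limsup S(\lambda,\tau)\le\bar\Phi\big(z_\alpha\sqrt{1-\delta_*}\big).
\]
This matches the lower bounds and completes the proof. \qed

\end{document}
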